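# A Gradient-type Method and Lower Bounds for ℓ₁-Regularized Problems with Subgradient Dominance and One-Sided Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $f+g$ on $\mathbb R^d$, where $g$ is a multiple of the $\ell_1$-norm or the indicator of the nonnegative orthant. The differentiable function $f$ has only an upper quadratic bound with constant $L$. Gradient dominance with constant $\mu$ is imposed on the least-norm subgradient, and $\kappa=L/\mu$. To reduce the objective gap by a constant factor, the proximal gradient method with any prescribed steps may need about $2^{d/2}$ iterations. Rounding its small coordinates brings this down to $O(\kappa\sqrt d)$. For $\kappa$ between an absolute constant and $d^{1/4}$, this order is optimal for deterministic methods, and optimal up to $\log d$ for randomized ones. For the $\ell_1$-norm the lower bounds require a sufficiently large weight, exponentially large in $d$ in the randomized case.

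## 1. Introduction

Gradient dominance [1] gives linear convergence without convexity. Stonyakin, Kuznetsova, Artamonov, Baran and Fitaev [3] studied it for composite problems
$$F(x)=f(x)+g(x)\to\min_{x\in\mathbb R^d},\tag{1}$$
where $g$ is convex and the differentiable function $f$ satisfies
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2+\delta\qquad\forall x,y.\tag{2}$$
Here $\|\cdot\|$ is the Euclidean norm. Even for $\delta=0$, inequality (2) is much weaker than Lipschitz continuity of $\nabla f$. It survives the subtraction of any differentiable convex function. It also holds for a soft minimum of $L$-smooth functions at any temperature.

The dominance condition in [3] is the proximal one of Karimi, Nutini and Schmidt [2]:
$$-\alpha\min_y\Big[\langle\nabla f(x),y-x\rangle+\frac\alpha2\|y-x\|^2+g(y)-g(x)\Big]\ge\mu(F(x)-F^*).\tag{3}$$
It is used there with $\alpha=L$ and with $\alpha=\mu$, and it weakens as $\alpha$ grows. Its limit is the Kurdyka–Łojasiewicz inequality
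$$\tfrac12\|s(x)\|^2\ge\mu(F(x)-F^*),\tag{4}$$
where $s(x)$ is the least-norm element of $\nabla f(x)+\partial g(x)$.

If $\nabla f$ is $L$-Lipschitz, then (4) and (3) with $\alpha=L$ are equivalent up to constants [2], and tight rates for the proximal gradient method are available [5]. Asymptotic rates are known for locally Lipschitz gradients [6]. The usual argument [4] bounds $\|s(x_{k+1})\|$ by a multiple of $\|x_{k+1}-x_k\|$, but (2) gives no such bound. This leads to our question.

*What rate does (4) give under (2) alone, for the $\ell_1$-regularizer that motivates [3]?*

Let $\mu\le L$ and $\kappa=L/\mu$. We denote by $\mathcal P$ the class of problems (1) such that (2) holds, $F^*$ is attained, $F(x_0)-F^*\le\Delta$, and (4) holds wherever $F\le F^*+2\Delta$. For $g=0$ and $\delta=0$, a constant-factor reduction of the gap takes $O(\kappa)$ steps in every dimension, and this is optimal for deterministic methods [7]. Lower bounds for other dominance exponents on sublevel sets are given in [8].

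Our results are the following.

- An adaptive proximal gradient method with rounding converges on $\mathcal P$ at the rate $1-1/(10\kappa\sqrt d)$, up to an error proportional to $\delta$ (Theorem 1).
- For $\kappa$ between an absolute constant and $d^{1/4}$, and a large enough $\ell_1$-weight, deterministic methods need $\Omega(\kappa\sqrt d)$ queries. Randomized methods need $\Omega(\kappa\sqrt d/\log d)$ queries (Theorem 2).
- Without rounding, the proximal gradient method can stall for about $2^{d/2}$ iterations at a constant value of $\kappa$, again for a large enough weight (Theorem 3).

## 2. Gradient-type Method with Rounding of Small Coordinates

In this section $g(x)=\sum_i g_i(x_i)$, where each $g_i$ is closed, convex and positively homogeneous, with $g_i(0)=0$. This covers weighted $\ell_1$-norms and sign constraints. Put
$$Z(\tau)=\{y:\ y_i=0\text{ or }|y_i|\ge\tau\text{ for every }i\},$$
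$$m_k(y)=\langle\nabla f(x_k),y-x_k\rangle+\frac{L_k}2\|y-x_k\|^2+g(y)-g(x_k).$$
Keeping the iterates in $Z(\tau)$ resembles the classical devices against jamming in feasible direction methods [10]. The tuning of $L_k$ follows [3, 9].

**Algorithm 1.** Adaptive proximal gradient method with rounding.

*Input:* $x_0$, $\Delta$, $\delta$ and $L_{-1}\in(0,L]$. For $k=0,1,\dots$:

1. Stop if $s(x_k)=0$. Otherwise set $L_k=L_{k-1}/2$.
2. Set $\tau_0=\sqrt{\Delta/(L_0d)}$ if $k=0$, and $\tau_k=\min\{\tau_{k-1},\|s(x_k)\|/(4L_k\sqrt d)\}$ if $k\ge1$.
3. Let $x_{k+1}$ minimize $m_k$ over $Z(\tau_k)$.
4. If $F(x_{k+1})>F(x_k)+m_k(x_{k+1})+\delta$, double $L_k$ and return to step 2.

Step 3 is the ordinary proximal step followed by rounding each entry in $(-\tau_k,\tau_k)$ to the nearest of $0,\pm\tau_k$. Indeed, $m_k$ is separable, and each summand is convex and is a parabola on each side of zero where it is finite. The method does not use $\mu$.

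**Theorem 1.** *Let the problem belong to $\mathcal P$, with $g$ as above, and put $\rho=1/(10\kappa\sqrt d)$. Then Algorithm 1 either stops at a minimizer or satisfies*
$$\min_{j\le k+1}F(x_j)-F^*\le2\Delta(1-\rho)^k+\delta/\rho.$$
*If it stops at another point, that bound already holds with the first term omitted. In $N$ iterations, step 3 is performed at most $2N+\log_2(2L/L_{-1})$ times.*

**Proof.** By (2), $L_k\le2L$. Iteration $k$ makes $2+\log_2(L_k/L_{k-1})$ trials, which gives the last claim.

Write $\Delta_k=F(x_k)-F^*$. We may assume $\delta<\rho\Delta$, since otherwise $\Delta_0\le\delta/\rho$. Rounding increases $m_0$ by at most $L_0\tau_0^2d/8=\Delta/8$. Hence $\Delta_1\le2\Delta$.

Let $k\ge1$, $\tau=\tau_k$ and $s=s(x_k)$. Then $x_k\in Z(\tau)$. Suppose that $|s_i|\ge2L_k\tau$. Coordinate $i$ can be moved in the direction $-\operatorname{sign}s_i$ by some $t\in[\tau,2\tau]$, so that it does not cross zero and the new point is in $Z(\tau)$. To do so, move by $\tau$, and continue to zero if the remainder is smaller than $\tau$. This move lowers $m_k$ by
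$$t|s_i|-L_kt^2/2\ge\tau|s_i|/2.$$
The remaining coordinates of $s$ have total norm at most $2L_k\tau\sqrt d\le\|s\|/2$. Summing over the moved coordinates gives
$$\Delta_{k+1}\le\Delta_k-\frac{\sqrt3}4\tau_k\|s(x_k)\|+\delta.\tag{5}$$

If $\Delta_1\ge\dots\ge\Delta_k$, then (4) and the choice of $\tau_0$ give $\tau_k\ge\sqrt{2\mu\Delta_k}/(8L\sqrt d)$. So (5) yields
$$\Delta_{k+1}-\delta/\rho\le(1-\rho)(\Delta_k-\delta/\rho).$$
By induction, monotonicity and this recursion persist until some $\Delta_j\le\delta/\rho$. Before that moment, (4) shows that the method can stop only at a minimizer. ∎

## 3. Lower Bounds for Gradient-type Methods

From now on $\delta=0$. A method knows $g$ and the parameters of $\mathcal P$, and may query $(f(x),\nabla f(x))$ at any $x\in\mathbb R^d$. The letters $c,C$ denote positive absolute constants.

**Theorem 2.** *Let $C\le\kappa\le d^{1/4}$ and $x_0=0$. Let $g$ be either the indicator of $\mathbb R^d_+$ or $\lambda\|\cdot\|_1$.*

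*(i) In the $\ell_1$ case assume $\lambda\ge C\sqrt{\mu\Delta}$. For every deterministic method with at most $c\kappa\sqrt d$ queries, there is a problem in $\mathcal P$ on which its output has gap greater than $\Delta/20$.*

*(ii) In the $\ell_1$ case assume $\lambda\ge2^d\sqrt{\mu\Delta}$. The same holds, with probability greater than $1/2$, for every randomized method with at most $c\kappa\sqrt d/\log d$ queries.*

We first delay a method for about $\sqrt d$ queries while the objective falls by $O(1)$. We then join about $\kappa$ such delays. Resisting oracles and chains are standard tools [11, 12]. The idea of hiding a descent channel next to a set that a method cannot hit exactly is due to Kornowski and Shamir [13].

### 3.1. One delay

The *slope* of a function $\varphi$ at $u\ge0$ is $\|s(u)\|$ for the problem of minimizing $\varphi$ over the orthant. Thus $s_i=\partial_i\varphi$ if $u_i>0$, and $s_i=\min\{\partial_i\varphi,0\}$ if $u_i=0$. For $\varphi\in C^1$ the slope is lower semicontinuous.

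On $\mathbb R^m$ put
$$a=m^{-1/2},\qquad v=u-a\mathbf 1,\qquad q(u)=\tfrac12\|v\|^2.$$
Fix a smooth $\chi$ with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$ and $0\le\chi'\le2$.

Call a finite family of $C^2$ functions on $\mathbb R^m$ *$B$-admissible* if:

- their Hessians are bounded in norm by a fixed absolute constant;
- their partial derivatives are bounded in absolute value by $B$;
- their pointwise minimum lies in $[-5,2]$ on $\mathbb R^m_+$.

A point $u\ge0$ is *good* if exactly one member $\varphi$ is minimal at $u$ and the slope of $q+\varphi$ at $u$ is at least $1/5$. The *answer* at $u$ is $(\varphi(u),\nabla\varphi(u))$.

**Lemma 1.** *Let $m\ge C$ and $K_0=\lfloor\sqrt m\rfloor$, and consider adaptive queries in $\mathbb R^m_+$.*

*(i) Up to $T=\lfloor\sqrt m/100\rfloor$ queries can be answered online so that, for some $4$-admissible family, all of them are good and the answers are correct.*

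*(ii) There is a random $2^m$-admissible family such that, for every strategy, the first $T=\lfloor K_0/(4\log_2m)\rfloor$ queries are all good with probability at least $1-2^{-K_0}$.*

**Proof.** We may assume that the queries $u_1,u_2,\dots$ are distinct.

(i) We keep a list of functions, initially $1$ and $\omega(v)=\sqrt{1+\|v\|^2}-1$. Every nonconstant member will have the form
$$\omega(v)+\langle\mathbf 1_S-E,v\rangle,\qquad|S|\le T,\quad\|E\|\le1/16,$$
with $E$ in the span of the queried vectors $v_j$. At query $u_k$, let $\varphi$ be a member that is minimal there.

If $\|v_k\|>1/2$, answer with $\varphi_k=\varphi$. The direction $-v_k$ is feasible, and
$$\langle\nabla(q+\varphi)(u_k),v_k\rangle\ge\|v_k\|^2-aT-\|v_k\|/16\ge\|v_k\|/4.$$
So the slope is at least $1/4$.

If $\|v_k\|\le1/2$, then $\varphi$ is nonconstant. Let $\Pi$ be the orthogonal projector onto the span of $v_1,\dots,v_k$. Choose $i$ such that
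$$u_{k,i}>0,\qquad\|\Pi e_i\|^2\le4T/m,\qquad|E_i|\le2\|E\|/\sqrt m,\qquad i\notin S.$$
The first condition excludes at most $m/4$ indices and each of the others excludes fewer, so such an $i$ exists. Add
$$\varphi_k=\varphi+\langle e_i-\Pi e_i,v\rangle$$
to the list and answer with it.

Replacing $E$ by $E+\Pi e_i$ increases $\|E\|^2$ by $2E_i+\|\Pi e_i\|^2\le1/(4\sqrt m)+4T/m$. The sum of $T$ such increases is below $1/256$, so the stated form is preserved. Also $\partial_i(q+\varphi_k)(u_k)\ge1-2a-1/16$, which gives the required slope.

Each new member has the same values as an older member at all queries made so far. Therefore $\varphi_j(u_k)\ge\varphi_k(u_k)$ for all $j,k$. The required family consists of the constant $2$ and the functions
$$\varphi_k(u)+\frac{\|u-u_k\|^2}{1+\|u-u_k\|^2}.$$

(ii) Choose a uniformly random set $K\subset\{1,\dots,m\}$ of size $K_0$. Take the constant $1$ and, for every index set $A$ and every $i\in K\setminus A$, the function
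$$\varphi_{A,i}(u)=2^{m-|A|}\sum_{l\in A}u_l+u_i-3a|A\cap K|-\frac{|A|}m+6\chi(4\|v\|).$$
Add to each member an independent perturbation $\sum_r\xi_r\beta_r$. Here the $\xi_r$ are independent and uniform on $[-1,1]$. The $\beta_r$ are smooth bumps, one for each open ball with rational center and radius, positive exactly on that ball. They are scaled so that the perturbation, its gradient and its Hessian are bounded by $m^{-2}$. We draw perturbations for all pairs $(A,i)$, independently of $K$. The resulting family is $2^m$-admissible.

*Ties have probability zero.* Suppose that the first tie occurs at $u_k$. Some $\beta_r$ is positive at $u_k$ and vanishes near all earlier queries. Fix $k$, $r$, the two tied members, and all randomness except the coefficient of $\beta_r$ in one of them. Changing that coefficient changes neither the earlier answers nor $u_k$. So only one value of it produces the tie. A countable union finishes the argument.

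*A query has at most $m^4$ possible answers once the perturbations are fixed.* Let $(A,i)$ be minimal at $u$, with $A\ne\emptyset$. Suppose that $l\notin A\cup\{i\}$ and $u_l\le\max_Au$. Adding $l$ to $A$ does not increase the first term and lowers the constant term by at least $1/m>2m^{-2}$. This contradicts minimality. Hence $A=\{l\ne i:u_l\le\max_Au\}$. So the answer is determined by $i$, this threshold and $|A\cap K|$. The constant member and the case $A=\emptyset$ add at most $m+1$ answers.

*Which queries are good.* Consider a query without ties. If $\|v\|\ge1/2$, the perturbed constant is minimal, and the slope is at least $\|v\|-m^{-2}$.

Otherwise the set $I(u)=\{l:0<u_l<2a\}$ has at least $3m/4$ elements. Suppose that it contains some $i'\in K$.

- If the perturbed constant is minimal, comparison with $(\emptyset,i')$ gives $\|v\|\ge1/4$. So $u$ is good.
- If $(A,i)$ is minimal, then $u_l>0$ for some $l\in A\cup\{i\}$. Otherwise $(A\cup\{i\},i')$ would be smaller by at least $a-2m^{-2}$. The partial derivative in coordinate $l$ is at least $1-a-m^{-2}$, so $u$ is good.

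Now fix the perturbations and the random seed of the strategy. Its decision tree contains at most $m^{4T}\le2^{K_0}$ queries. For each of them with $\|v\|<1/2$, the probability that $K\cap I(u)=\emptyset$ is at most $4^{-K_0}$. The union bound proves (ii). ∎

### 3.2. Joining the delays

For independent $\xi_j$ uniform on $[-1/2,1/2]$, define the smoothed minimum
$$M_\eta(z)=\mathbb E\min_j(z_j+\eta\xi_j).$$
It is concave and $C^1$, its gradient lies in the simplex, and $\min z-\eta/2\le M_\eta(z)\le\min z$. Arguments that exceed the minimum by more than $\eta$ can be deleted.

We use two more concave $C^1$ functions:
$$\theta(z)=\begin{cases}0,&z\ge0,\\-z^2/2,&-1\le z\le0,\\z+1/2,&z\le-1,\end{cases}\qquad
\psi(t)=\begin{cases}t,&t\le2,\\5/2-(3-t)^2/2,&2\le t\le3,\\5/2,&t\ge3.\end{cases}$$
Applying $M_\eta$, or $\sigma\theta(\cdot/\sigma)$ with $\sigma>0$, preserves (2) with the same constant. This follows from concavity, because the derivatives are nonnegative and sum to at most one.

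Take $n$ families, each $B$-admissible. Let $h_j$ be $M_{\eta_j}$ applied to family $j$, where $0<\eta_j\le1$. Let $Y_j$ be the closed set of $u\ge0$ at which $q+h_j$ has slope at most $1/8$.

Given $r_j>0$, mollify the indicator of the $r_j/2$-neighborhood of $Y_j$ and multiply it by a small negative number $-\sigma_j\ge-1/2$. This gives a function $\zeta_j$ with values in $[-\sigma_j,0]$ such that
$$\zeta_j=-\sigma_j\text{ on }Y_j,\qquad\zeta_j=0\text{ where }\operatorname{dist}(\cdot,Y_j)\ge r_j,\qquad\|\nabla\zeta_j\|\le\tfrac1{16},\qquad\|\nabla^2\zeta_j\|\le1.$$
Call $u$ *safe for $j$* if $h_j$ equals a single member of the family near $u$ and $\operatorname{dist}(u,Y_j)\ge r_j$. Finitely many good points become safe when first $\eta_j$ and then $r_j$ are chosen small enough.

Write $x=(u,w)$, where $w$ contains $n$ blocks of $D$ coordinates and possibly some spare coordinates. In block $l$ one coordinate $t_l$ is called the *key*, and $o_l$ is the sum of the other coordinates of that block. Put
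$$\Gamma_l^e=\theta\big(100o_l-50\psi(t_l)+20e\chi(t_l)\big),\qquad e\in\{-1,0,1\},$$
$$\Phi_j=h_j(u)+\sigma_j\theta\Big(\frac{\zeta_j(u)-3\psi(t_j)+3o_j}{\sigma_j}\Big),$$
$$P_j=\Phi_j+\sum_{l<j}(20+\Gamma_l^{-1})+\Gamma_j^1+\sum_{l>j}\Gamma_l^0,\qquad1\le j\le n+1,$$
with $\Phi_{n+1}=\Gamma^e_{n+1}=0$. Finally, define
$$H(x)=q(u)+\tfrac12\|w\|^2+\langle\mathbf 1,w\rangle+M_1(P_1,\dots,P_{n+1}),\qquad H^*=\min_{x\ge0}H(x).$$

**Lemma 2.** *(a) The function $R=H-\frac12\|\cdot\|^2$ satisfies (2) on $\mathbb R^d$ with an absolute constant, and $|\partial_iR|\le B+200$.*

*(b) At every $x\ge0$, the squared slope of $H$ is at least $\min\{2^{-8},2(H(x)-H^*)\}$.*

*(c) We have $H(0)\le3$ and $-125n\le H^*\le-95n$. If $x\ge0$ and $t_l\le o_l$ in $\nu$ blocks, then $H(x)-H^*\ge95\nu-15$.*

*(d) If $x\ge0$ and $t_j\le o_j$, then all $\Gamma_j^e$ vanish at $x$ together with their gradients, and all $P_k$ with $k>j$ can be deleted. If also $u$ is safe for $j$, then the value and gradient of $\Phi_j$ are given by the answer of family $j$ at $u$.*

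**Proof.** Part (a) follows from the composition rule above, since different blocks involve different variables. In particular, $H$ is coercive. On the orthant we have $-14\le\Phi_j\le2$ and
$$P_j=\Phi_j+\sum_l\Gamma_l^0+\sum_{l<j}(20+\Gamma_l^{-1}-\Gamma_l^0)+(\Gamma_j^1-\Gamma_j^0),\tag{6}$$
where every expression in parentheses is nonnegative.

(d) Since $\psi(t),\chi(t)\le t$ for $t\ge0$, the relevant arguments of $\theta$ are nonnegative. By (6), $P_k-P_j\ge20-16>1$ for $k>j$.

(b) If a non-key coordinate of $w$ is positive, the partial derivative in it is at least $1$. So assume that all such coordinates vanish. If some $t_l\in[1,2]$, then $\partial H/\partial t_l\le3-50+40<-1$.

Otherwise let $j$ be the first index with $t_j<1$, or $j=n+1$ if there is none. The parentheses in (6) sum to zero for this $j$ and to at least $20$ for every other index. So only $P_j$ matters. There are three cases.

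- If $j\le n$ and $u\notin Y_j$, the slope in $u$ is at least $1/8-1/16$.
- If $j\le n$ and $u\in Y_j$, then $\partial H/\partial t_j\le t_j+1-3\le-1$.
- If $j=n+1$, then $H=q(u)+\sum_lb(t_l)$, where $b(t)=t^2/2+t-50\psi(t)+1/2$.

The last function is $1$-strongly convex in $(u,t)$. Its minimizer, $u=a\mathbf 1$ and $t_l=149/51$, belongs to the third case. In that case the slope of $H$ is at least the norm of the gradient of this function. A minimizer of $H$ on the orthant has zero slope, so it must be this point. Hence $H^*=nb^*$ with $b^*=\min b\in[-125,-95]$, and strong convexity completes (b).

(c) We have $H(0)\le q(0)+P_1(0)\le3$. By (6),
$$H\ge\sum_l\big(t_l^2/2+t_l+\Gamma_l^0\big)-15.$$
Each summand is at least $b^*$, and it is nonnegative when $t_l\le o_l$. ∎

The next lemma passes from the orthant to the $\ell_1$-norm and to unrestricted queries.

**Lemma 3.** *Let $\lambda\ge B+200$, $G=R-\lambda\langle\mathbf 1,\cdot\rangle$ and $0<\eta\le1$. There is $f\in C^1(\mathbb R^d)$ satisfying (2) with an absolute constant such that:*

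*(a) $F=f+\lambda\|\cdot\|_1$ equals $H$ on $\mathbb R^d_+$, $F^*=H^*$, and $\|s(x)\|^2\ge\min\{2^{-8},2(F(x)-F^*)\}$ for all $x$.*

*(b) If $x$ has no coordinate in $(-\eta,0)$, then $F(x)\ge H(x_+)$ and*
$$f(x)=\tfrac12\|x\|^2+G(x_+),\qquad\partial_if(x)=x_i+\partial_iG(x_+)\mathbf 1[x_i\ge0].\tag{7}$$

**Proof.** Choose $\pi\in C^1(\mathbb R)$ equal to $t_+$ outside $(-\eta,0)$ as follows. On that interval $\pi'$ first decreases from $0$ with slope $-1/\lambda$ and then rises linearly to $1$. The breakpoint is chosen so that the integral of $\pi'$ over the interval is zero. Then $-1/4\le\pi'\le1$ and $\pi''\ge-1/\lambda$ almost everywhere.

Put $f(x)=\frac12\|x\|^2+G(\pi(x))$, with $\pi$ applied to each coordinate. Part (b) is immediate. Since $-2\lambda\le\partial_iG\le0$,
$$\partial_iG(\pi(x))\,\big[\pi(y_i)-\pi(x_i)-\pi'(x_i)(y_i-x_i)\big]\le(y_i-x_i)^2.$$
Together with (2) for $G$ and $|\pi'|\le1$, this proves (2) for $f$.

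If $x_i<0$, then $\partial_iF\le2\lambda/4-\lambda\le-1$. On the orthant, $F=H$ and $\|s(x)\|$ is the slope of $H$, because $\partial_iH\le2\lambda$ where $x_i=0$. Since $F$ is coercive, its minimum is attained on the orthant. Now (a) follows from Lemma 2(b). ∎

When $g$ is the indicator of the orthant, we use $f+\lambda\langle\mathbf 1,\cdot\rangle$ in place of $f$, with $\lambda=B+200$. In both cases we obtain a problem in $\mathcal P$ with $x_0=0$,
$$\Delta=140n,\qquad L=C,\qquad\mu=c/n.$$

### 3.3. Proof of Theorem 2

Take $n=\lfloor\kappa/C_1\rfloor$ with a large absolute constant $C_1$. A rescaling $F\mapsto\gamma_1F(\cdot/\gamma_2)$ produces the prescribed $L$ and $\Delta$, with dominance constant at least $\mu$. It multiplies $\lambda$ by a factor of order $\sqrt{\mu\Delta}$. So it suffices to work in the units above, with $\lambda\ge B+200$. Put
$$m=\lfloor d/2\rfloor,\qquad D=\lfloor d/(2n)\rfloor,\qquad N=\lfloor nT/2\rfloor,$$
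with $B$ and $T$ from the relevant part of Lemma 1.

Consider a method with $N$ queries, counting its output as the last query. Answering it by (7), or by (7) plus the linear term in the indicator case, turns it into a method that queries $H$ only on the orthant. This new method does not depend on $\eta$.

Choose the keys independently and uniformly, and consider the following simulated run. Initially all blocks are closed. A query *hits* block $l$ if $t_l>o_l$, and a hit opens the block at once. The first closed block is called *current*. A block also opens after it has been current for $T$ queries. The run stops if all blocks are open.

If block $j$ is current, we answer using only $P_1,\dots,P_j$. We set $\Gamma_l^e=0$ for closed blocks $l$, and replace $\Phi_j$ by the answer from the $j$-th copy of Lemma 1. By Lemma 2(d), these are the true answers for $H$, provided that every query is safe for its current block.

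While a block is closed, the answers do not depend on its key. Within a block, at most one coordinate of a query exceeds the sum of the others. So each block is opened by a hit with probability at most
$$N/D\le2n^2/\sqrt d\le1/40.$$
By Markov's inequality, with probability at least $9/10$ at most $n/4$ blocks are opened by hits. At most $n/2$ blocks open because their time has expired. Then at least $n/4$ blocks are never hit. By Lemma 2(c), every query has gap at least
$$95n/4-15>7n=\Delta/20.\tag{8}$$

(i) Use the online rule of Lemma 1(i). When block $j$ opens, or when the run ends, fix its family and choose $\eta_j,r_j$ so that the queries made while it was current are safe. Some choice of keys gives (8). For those keys, choose $\eta$ so that no query of the original method has a coordinate in $(-\eta,0)$. Lemma 3 gives the required problem.

(ii) Draw $n$ independent families from Lemma 1(ii). The queries made while block $j$ is current do not depend on $\eta_l,r_l$ for $l\ge j$. These queries are good except with probability $2^{-K_0}$.

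We can therefore choose nonrandom $\eta_1,r_1,\eta_2,r_2,\dots$, in this order, so that these queries are safe for $j$ except with probability $2^{-K_0}+1/(10n)$. Since $n2^{-K_0}\le1/10$, the true run satisfies (8) with probability at least $7/10$. By averaging, this holds for some fixed keys and families.

Finally, choose $\eta$ so that the original method, answered by (7), queries a coordinate in $(-\eta,0)$ with probability at most $1/10$. Lemma 3 completes the proof. ∎

### 3.4. The method without rounding

The same construction shows that rounding cannot be omitted from Algorithm 1. The iterates below follow a Gray code, as in the Klee–Minty example [14].

**Theorem 3.** *Let $d\ge5$, $r=\lfloor(d-1)/2\rfloor$, $\kappa\ge C$, and $g=\lambda\|\cdot\|_1$ with $\lambda\ge C\sqrt{\mu\Delta}$. For every sequence of steps $\alpha_k>0$ there are a starting point and a problem in $\mathcal P$ such that the iterates*
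$$x_{k+1}=\operatorname{prox}_{\alpha_kg}\big(x_k-\alpha_k\nabla f(x_k)\big)$$
*satisfy $F(x_k)-F^*\ge\Delta/2$ for all $k\le2^r-2$.*

**Proof.** We use Lemmas 2 and 3 with $n=D=1$ and $m=2r$. After rescaling to the prescribed $\mu$ and $\Delta$, the constant in (2) is $C\mu\le L$. So we may again work with $\Delta=140$.

Index the coordinates of $u$ by $\{1,\dots,r\}\times\{0,1\}$. List all binary words of length $r$ so that consecutive words differ in one position. Let $S_k$ be the graph of the $k$-th word. Then $|S_k\setminus S_{k+1}|=1$, and $S_j\not\subset S_k\cup S_{k+1}$ for $j<k$.

Put $b_k=4^{-k}b_0$ and $u_k=b_k\mathbf 1_{S_k}$. For $k\le2^r-2$ define
$$p_{k,i}=\begin{cases}(u_{k,i}-u_{k+1,i})/\alpha_k,&i\in S_{k+1},\\1,&i\in S_k\setminus S_{k+1},\\3,&\text{otherwise}.\end{cases}$$
Choose $b_0\le a/2$ so small that, for all these $k$, we have $b_k\le\alpha_k$ and $\sum_{i\in S_{k+1}}|p_{k,i}|\le a/2\le1/4$. Then $u_{k+1}=(u_k-\alpha_kp_k)_+$. Moreover,
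$$2b_k+\langle p_k,u_j-u_k\rangle>2b_j\qquad(j\ne k).\tag{9}$$
Indeed, the left side is at least $\frac34b_k+\langle p_k,u_j\rangle$. For $j>k$ this is at least $3b_j-b_j/4$, because $b_k\ge4b_j$. For $j<k$ the same bound holds, because $S_j$ contains an index where $p_k$ equals $3$.

Take the family consisting of the constant $2$ and the affine functions
$$2b_k+\langle p_k,u-u_k\rangle+\tfrac12\|u-u_k\|^2-q(u).$$
Their partial derivatives lie in $[0,4]$ and their values at zero are at least $-1/2$. So the family is $4$-admissible. By (9), every $u_k$ with $k\le2^r-2$ is good. Choose $\eta_1,r_1$ so that all these points are safe.

At $x_k=(u_k,0)$, Lemma 2(d) gives $H(x_k)=2b_k$ and $\nabla H(x_k)=(p_k,\mathbf 1)$. For the function $f$ of Lemma 3 we have $\nabla f(x_k)=\nabla H(x_k)-\lambda\mathbf 1$. Since $\partial_iH(x_k)\le2\lambda$, the proximal step equals $(x_k-\alpha_k\nabla H(x_k))_+=x_{k+1}$. By Lemma 2(c), all the gaps lie between $95$ and $140$. ∎

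By (9), these iterates pass every descent test of the form (2), even with $L=\delta=0$. A backtracking rule based on this test therefore accepts each first trial step. So Theorem 3 also covers the adaptive scheme of [3] with exact function values.

## Conclusion

Under one-sided smoothness, conditions (3) and (4) lead to different complexities already for the $\ell_1$-norm. For $\delta=0$, condition (3) with $\alpha=L$ gives a constant-factor reduction of the gap in $O(\kappa)$ steps. Under (4), the deterministic complexity of a twentyfold reduction is $\Theta(\kappa\sqrt d)$ in the range of Theorem 2. It is attained by rounding the proximal step, while the unrounded method can take exponentially long.

The lower bounds concern a constant-factor reduction. We do not show that the factor $\log(\Delta/\varepsilon)$ needed for accuracy $\varepsilon$, or the term $\delta/\rho$ in Theorem 1, is optimal. The range $\kappa>d^{1/4}$ and the randomized complexity for moderate $\ell_1$-weights also remain open.
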